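# Computationally Demand-Private Coded Caching Attains the Non-Private Trade-off under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded caching, hiding each user's demand from the other users in the information-theoretic sense is known to raise the optimal rate. We determine the cost of demand privacy when the users are computationally bounded. Under the learning with errors (LWE) assumption with subexponential modulus-to-noise ratio, there is no cost. For every number of files $N$, number of users $K$ and cache size $M$, the optimal rate for one delivery to non-colluding users equals the optimal non-private rate. The proof converts any non-private scheme, linear or not, into a private one whose relative overhead vanishes as the files grow. Privacy against arbitrary coalitions costs at most one extra file of cache under LWE, and nothing given indistinguishability obfuscation and standard auxiliary primitives. In the other direction, we show that for two users the information-theoretic bound $3M+(N+1)R\ge 2N+1$ still holds when unlimited secret keys are free. An efficient private scheme that violates this bound implies one-way functions.

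## I. Introduction

Maddah-Ali and Niesen [1] studied a server that holds $N$ files and broadcasts to $K$ users, each with a cache of $M$ files. They showed that one coded transmission can serve many different requests at once. To decode it, however, a user must cancel the contributions meant for the others, and the rule for doing so reveals what the others requested.

Demand-private schemes were first obtained by adding virtual users [3], [4]. Kamath, Ravi and Dey [2] asked how much rate this privacy costs. They bounded the cost by a factor of 8 and found the exact trade-off for $N=K=2$. Their converse, $3M+3R\ge5$, excludes the non-private optimum $(M,R)=(1,1/2)$. The exact private trade-off is now known for two users [5], for two files and three users [6], and for certain ranges of small and large caches [7], [8]. Colluding users are treated in [9]. Together, these converses show that perfect privacy has a positive cost for all $N,K\ge2$. For general parameters the cost is known only up to a constant factor.

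The non-private trade-off is itself known exactly only in special cases, such as $K=2$ [11], and within a factor of about 2 in general [10]. An exact comparison for all parameters therefore cannot rely on a formula for either trade-off.

Other secrecy requirements have also been studied, namely hiding the files from an eavesdropper [12] and hiding unrequested files from the users [13]. Against bounded adversaries, ordinary encryption meets both at negligible cost. Remark 1 of [2] draws the same distinction between computational and perfect guarantees for demand privacy, in discussing the encrypted multicasts of an early version of [3]. But here encrypting the messages is not enough, because the secret is the decoding rule that the user itself has to run. To our knowledge, only order optimality was known under computational privacy, and no general scheme was known to violate the converse of [2].

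We prove the following results.

1. Under LWE with subexponential modulus-to-noise ratio, the computationally private trade-off equals the non-private trade-off for all $N$, $K$ and $M$ (Theorem 1). As in [2], there is one delivery and users do not collude. Decoding has zero error, all keys and headers are counted, and privacy holds even against a user who knows the library. For all $N,K\ge2$, this trade-off is strictly below the perfectly private one at some $M$ (Corollary 1).

2. Under the same assumption, any non-private pair $(M,R)$ gives the pair $(M+\min\{1,R\},R)$ with privacy against every coalition. Given indistinguishability obfuscation, somewhere statistically binding hashing and one-way functions, no extra memory is needed, and the caches can be reused (Theorem 2).

3. For two users and any $N\ge2$, the converses of [2] and [5] remain valid, asymptotically, under statistical privacy with free keys of unlimited length (Theorem 3). So ideal encrypted multicasts cannot give the first result. Some computational assumption is also necessary for it (Corollary 2).

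The cryptographic tool behind Theorem 1 is the one-opening functional encoding of Wee and Wichs [17], which builds on [15] and [16]. It reveals the value of a hidden function, but uses up an LWE ciphertext as long as that value. Applied directly, it would cost one extra file. Our main step is to recover this space from the encrypted cache and broadcast themselves. We make the decoders reversible, and then erase the plaintext of each used ciphertext by running the decoder backwards, in the manner of Bennett [18]. The obfuscation part of Theorem 2 applies a technique of Hubáček and Wichs [19].

Section II gives the model, and Section III gives the results with their proofs.

## II. Problem formulation and definitions

We write $[n]=\{0,\dots,n-1\}$. The numbers $N$ and $K$ are fixed. The library is $\bar w=(w_0,\dots,w_{N-1})$, and the demand vector is $\bar d=(d_0,\dots,d_{K-1})\in[N]^K$. Caches are filled privately before the demands are known, and demands reach the server privately.

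**Non-private scheme:** An $(f,\mu,\rho)$-scheme has files of $f$ bits, caches $\phi_k(\bar w)\in\{0,1\}^\mu$ and a broadcast $\psi(\bar w,\bar d)\in\{0,1\}^\rho$. Its decoders satisfy
$$g_k\big(\bar d,\phi_k(\bar w),\psi(\bar w,\bar d)\big)=w_{d_k}\qquad\text{for all }k,\bar w,\bar d .$$
These maps are arbitrary. A pair $(M,R)$ is *achievable* if, for every $\epsilon>0$, some scheme has $\mu\le(M+\epsilon)f$ and $\rho\le(R+\epsilon)f$. The least achievable $R$ is $R^*_{N,K}(M)$.

We write $R^{*p}_{N,K}(M)$ for the perfectly private trade-off of [2]. There the files and demands are uniform, and each user's observations must be independent of the other demands.

**Efficient scheme:** An efficient scheme is indexed by a security parameter $\lambda$, taken sufficiently large. Its file length $F\ge\lambda$ is polynomial in $\lambda$. Randomized polynomial-time algorithms, which share the server's private randomness, produce caches $Z_k$ from $\bar w$ and a broadcast $X$ from $(\bar w,\bar d)$. These strings have fixed lengths and include all keys, headers and public parameters. A polynomial-time decoder recovers $w_{d_k}$ from $(d_k,Z_k,X)$, for every library, demand vector and value of the randomness.

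Two sequences of distributions are *computationally indistinguishable*, written $\approx$, if every polynomial-size circuit family distinguishes them with advantage $\lambda^{-\omega(1)}$.

**Definition 1.** An efficient scheme is *private against* $\mathcal S\subseteq[K]$ if, for every sequence of libraries and all $\bar d,\bar d'$ that agree on $\mathcal S$, the views $((Z_k)_{k\in\mathcal S},X)$ under $\bar d$ and $\bar d'$ are computationally indistinguishable. It is *computationally private* if it is private against each single user.

A pair $(M,R)$ is *achievable with computational privacy* if, for every $\epsilon>0$, some computationally private scheme has $|Z_k|\le(M+\epsilon)F$ and $|X|\le(R+\epsilon)F$ for all large $\lambda$. The least such $R$ is $R^{*c}_{N,K}(M)$. Achievability against coalitions is defined in the same way.

**Assumption 1** (LWE [14] with subexponential modulus-to-noise ratio). *There are $\alpha\in(0,1)$ and efficiently samplable distributions $\chi_n$ on the integers in $[-n,n]$ with the following property. Let $q=2^{\lfloor n^\alpha\rfloor}$. Take $\mathbf A\in\mathbb Z_q^{n^2\times n}$ and $\mathbf s\in\mathbb Z_q^n$ uniform, and let $\mathbf e$ have independent $\chi_n$ entries. Then $(\mathbf A,\mathbf A\mathbf s+\mathbf e)$ is computationally indistinguishable from uniform, with $n$ as the security parameter.*

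The usual $\chi_n$ is a truncated discrete Gaussian. The property is preserved when rows are dropped, or when entries are reduced modulo a smaller power of two. Assumption 1 implies one-way functions, and hence pseudorandom functions [23], [24].

**Remark 1.** A distinguisher in Definition 1 may have the whole library built in. In this respect the requirement is stronger than that of [2], where the user does not know the files.

## III. Results

**Theorem 1.** *Under Assumption 1, for all $N$, $K$ and $M\in[0,N]$,*
$$R^{*c}_{N,K}(M)=R^*_{N,K}(M).$$
*The schemes can be chosen with two further properties. The view $(Z_k,X)$ of each user is computationally indistinguishable from the output of a polynomial-time simulator that is given only $w_{d_k}$. The broadcast $X$ alone is computationally indistinguishable from uniform.*

Thus the computational versions of the requirements in [12] and [13] are met at the same time. We first illustrate the construction.

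**Example 1.** Let $N=K=2$, with two-bit files $(a_0,a_1)$ and $(b_0,b_1)$. In the scheme of [1] for $(M,R)=(1,1/2)$, user 0 caches $(z,z')=(a_0,b_0)$. The broadcast is $x=a_1\oplus a_0$ for the demand $(0,0)$, and $x=a_1\oplus b_0$ for the demand $(0,1)$. The two decoders of user 0 extend to the permutations
$$(z,z',x)\mapsto(z,\ x\oplus z,\ z'),\qquad (z,z',x)\mapsto(z,\ x\oplus z',\ z').$$
In both, the first two output bits are the requested file, and the third is a leftover bit.

We repeat this scheme on many blocks, group the blocks into chunks, and encrypt the cache and the broadcast. The user also stores a *blank*, which is an encryption of zero as long as one chunk.

A short message lets the user spend the blank to learn the output of the hidden permutation on the first chunk, with the leftover bits masked. Given the mask and the demands, this output determines the plaintext of the chunk. A second short message can therefore subtract that plaintext from the chunk's ciphertext and deliver a new blank in its place. The new blank serves the second chunk, and so on. Only one blank is ever stored or sent.

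The first lemma shows that, with arbitrarily small loss, every scheme has decoders that extend to permutations in this way.

**Lemma 1.** *Let $(M,R)$ be achievable and let $\epsilon>0$. There is an $(f,\mu,\rho)$-scheme with $\mu\le(M+\epsilon)f$ and $\rho\le(R+\epsilon)f$ that has the following property. For every $k$ and $\bar d$, there is a permutation $\pi_{k,\bar d}$ of $\{0,1\}^{\mu+\rho}$ such that, for all $\bar w$, the first $f$ bits of $\pi_{k,\bar d}(\phi_k(\bar w),\psi(\bar w,\bar d))$ are $w_{d_k}$.*

*Proof.* Start from an $(f_0,\mu_0,\rho_0)$-scheme that meets the two bounds with $\epsilon/2$. Let $t=j2^{f_0}$. Let $\mathcal T$ be the set of length-$t$ sequences over $\{0,1\}^{f_0}$ in which every symbol occurs exactly $j$ times. It is the largest of at most $(t+1)^{2^{f_0}}$ type classes. Hence $f=\lfloor\log_2|\mathcal T|\rfloor$ satisfies $f\le tf_0$, and $f/(tf_0)\to1$ as $j\to\infty$.

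Fix an injection $\iota:\{0,1\}^f\to\mathcal T$, and apply the original scheme coordinatewise to $\iota(w_0),\dots,\iota(w_{N-1})$. The new scheme has $\mu=t\mu_0$ and $\rho=t\rho_0$, so it meets the required bounds for large $j$.

Fix $k$ and $\bar d$. Let $n_y$ be the number of pairs $(z,x)$ that the original decoder maps to $y$, so that $\sum_y n_y=2^{\mu_0+\rho_0}$. Let $\mathcal A_w\subseteq\{0,1\}^{\mu+\rho}$ be the set of inputs that decode coordinatewise to $\iota(w)$. By the AM–GM inequality,
$$|\mathcal A_w|=\prod_y n_y^{\,j}\le 2^{t(\mu_0+\rho_0-f_0)}\le2^{\mu+\rho-f}.$$
The sets $\mathcal A_w$ are disjoint. Map each $\mathcal A_w$ injectively into $\{w\}\times\{0,1\}^{\mu+\rho-f}$, and extend the resulting injection to a permutation. ∎

We next fix the cryptographic parameters. Circuits consist of two-input NAND gates and constants. Take a pseudorandom function $\Phi$ with $\lambda$-bit keys, $\lambda$-bit inputs and one-bit outputs. It has circuits of depth at most $\lambda^a$ for some integer $a\ge1$. The *stream* of a seed $\sigma$ is the sequence $\Phi_\sigma(0),\Phi_\sigma(1),\dots$. Put
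$$h=2\lambda^a,\qquad \delta=\lambda^{a+1},\qquad p=\lambda\delta,\qquad \bar Q=p+2\delta,$$
$$n=\bar Q^{\lceil1/\alpha\rceil},\qquad m=\lambda n,\qquad L=\lambda^2m\bar Q .$$
All of these are polynomial in $\lambda$, with $\bar Q\le n^\alpha$ and $m\le n^2$. For large $\lambda$,
$$n\,(m\bar Q+1)^{h+1}\le2^{\delta-\lambda-2},\tag{1}$$
since the logarithm of the left side is $O(\lambda^a\log\lambda)$.

Let $\mathbf A$ be a uniform $m\times n$ matrix modulo $2^{\bar Q}$. It is a public input to all the algorithms and circuits below, and we omit it from their arguments.

**Definition 2.** Let $Q\in\{p+\delta,\,p+2\delta\}$, and let $\mathbf Y$ be an $m\times c$ matrix modulo $2^{Q-\delta}$. A *carrier of $\mathbf Y$ with precision $Q$* is
$$\mathbf V=\mathbf A\mathbf S+\mathbf E+2^\delta\mathbf Y \pmod{2^Q},$$
where $\mathbf S$ is an $n\times c$ matrix modulo $2^Q$, and the entries of $\mathbf E$ are integers in $[-2^{\delta-2},2^{\delta-2})$.

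The carrier is *fresh* if $(\mathbf S,\mathbf E)$ is drawn uniformly and independently of everything else. If the bits of $(\mathbf S,\mathbf E)$ are read from the stream of $\sigma$, we write $\mathbf V=\mathrm{Enc}_Q(\mathbf Y;\sigma)$. A *blank* is a carrier of $\mathbf 0$.

The next lemma is the construction of [17], adapted to allow a public input and a nonzero plaintext in the carrier. We prove the form that we need.

**Lemma 2.** *Let $\Gamma(u,s)$ be a polynomial-size circuit of depth at most $h$, with a public input $u$ and a secret input $s\in\{0,1\}^\ell$. Let its output be an $m\times c$ matrix modulo $2^{Q-\delta}$. There are polynomial-time algorithms $\mathrm{Tok}$, $\mathrm{Open}$ and $\mathrm{Fake}$, each given $\Gamma$, with the following properties.*

*(a) Let $\mathbf V=\mathbf A\mathbf S+\mathbf E+2^\delta\mathbf Y$ be any carrier with precision $Q$. The token $\tau\leftarrow\mathrm{Tok}(\mathbf S,u,s)$ has $\ell m^2Q^2+ncQ$ bits, and always*
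$$\mathrm{Open}(\mathbf V,\tau,u)=\mathbf Y+\Gamma(u,s)\pmod{2^{Q-\delta}}.$$

*(b) Let $\omega=(u,s,\mathbf Y,\mathrm{aux})$ be generated from $\mathbf A$ by a polynomial-size randomized circuit. Then let $\mathbf V$ be a fresh carrier of $\mathbf Y$, with token $\tau$. Under Assumption 1,*
$$(\mathbf A,\omega,\mathbf V,\tau)\approx\big(\mathbf A,\omega,\mathrm{Fake}(u,\mathbf Y+\Gamma(u,s))\big).$$

*(c) In the setting of (b), $(\mathbf A,\omega,\mathbf V)\approx(\mathbf A,\omega,\text{uniform})$.*

*Proof.* We work modulo $2^Q$. Let $\mathbf G=\mathbf I_m\otimes(1,2,\dots,2^{Q-1})$. Let $\mathbf G^{-1}(\mathbf C)$ be the 0–1 matrix of binary digits with $\mathbf G\,\mathbf G^{-1}(\mathbf C)=\mathbf C$. We say that an $m\times mQ$ matrix *encodes* the bit $b$ if it equals $\mathbf A\mathbf S'+\mathbf E'+b\mathbf G$. Its *noise* is the largest absolute value of an entry of $\mathbf E'$.

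The algorithm $\mathrm{Tok}$ encodes each secret bit $s_i$ as $\mathbf C_i=\mathbf A\mathbf S_i+\mathbf E_i+s_i\mathbf G$, with $\mathbf S_i$ uniform and $\mathbf E_i$ drawn from $\chi_n$. A public or constant bit $b$ is encoded as $b\mathbf G$. If $\mathbf C'$ and $\mathbf C''$ encode $b'$ and $b''$, then
$$\mathbf G-\mathbf C'\mathbf G^{-1}(\mathbf C'')=-\mathbf A\big(\mathbf S'\mathbf G^{-1}(\mathbf C'')+b'\mathbf S''\big)-\big(\mathbf E'\mathbf G^{-1}(\mathbf C'')+b'\mathbf E''\big)+(1-b'b'')\mathbf G .$$
This encodes their NAND, and its noise is at most $mQ+1$ times the larger input noise. Evaluating $\Gamma$ gate by gate gives an encoding $\mathbf C_{i,j,t}$ of bit $t$ of output entry $(i,j)$, with noise at most $n(mQ+1)^h$.

Let $\mathbf e_i$ be the $i$-th unit vector, and let $\mathbf U$ be the matrix whose $j$-th column is
$$\sum_{i\in[m]}\ \sum_{t\in[Q-\delta]}\mathbf C_{i,j,t}\,\mathbf G^{-1}(2^{\delta+t}\mathbf e_i).$$
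Each $\mathbf G^{-1}(2^{\delta+t}\mathbf e_i)$ is a unit vector. So, by (1),
$$\mathbf U=\mathbf A\mathbf S^*+\mathbf E^*+2^\delta\,\Gamma(u,s),$$
where every entry of $\mathbf E^*$ has absolute value at most $2^{\delta-\lambda-2}$.

Anyone can compute $\mathbf U$ from $u$ and the $\mathbf C_i$. The algorithm $\mathrm{Tok}$ can also compute $\mathbf S^*$. It outputs $\tau=((\mathbf C_i)_{i\in[\ell]},\mathbf T)$, where $\mathbf T=\mathbf S+\mathbf S^*$. With $\mathbf O=\mathbf Y+\Gamma(u,s)$, we have
$$\mathbf V+\mathbf U-\mathbf A\mathbf T=2^\delta\mathbf O+\mathbf E+\mathbf E^* .\tag{2}$$
The entries of $\mathbf E+\mathbf E^*$ are below $2^{\delta-1}$ in absolute value, so $\mathrm{Open}$ obtains $\mathbf O$ by rounding. This proves (a).

For (b), $\mathrm{Fake}(u,\mathbf O)$ draws the $\mathbf C_i$ and $\mathbf T$ uniformly, and draws $\tilde{\mathbf E}$ with the distribution of $\mathbf E$. It computes $\mathbf U$ as above and outputs $(\mathbf V,\tau)$, where
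$$\mathbf V=\mathbf A\mathbf T+\tilde{\mathbf E}+2^\delta\mathbf O-\mathbf U .\tag{3}$$

In the real experiment, condition on $\mathbf A$, $\omega$ and all the $(\mathbf S_i,\mathbf E_i)$. This fixes $\mathbf U$, $\mathbf S^*$ and $\mathbf E^*$. Since the carrier is fresh, $\mathbf T$ is uniform and independent of $\mathbf E$. Also, $\mathbf E+\mathbf E^*$ is within total variation distance $mc\,2^{-\lambda}$ of $\tilde{\mathbf E}$. By (2), drawing $\mathbf T$ uniformly and defining $\mathbf V$ by (3) therefore changes the distribution negligibly.

After this change, $(\mathbf S_i,\mathbf E_i)$ is used only to form $\mathbf C_i$. Applying Assumption 1 to one column at a time makes all the $\mathbf C_i$ uniform. This proves (b).

For (c), adding independent $\chi_n$ noise to each entry of $\mathbf E$ changes its distribution negligibly. Assumption 1 then applies to each column of $\mathbf V$. ∎

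In part (b), the carrier must be independent of both inputs of $\Gamma$. So a ciphertext cannot serve as the carrier for a circuit that reads it. This is why each chunk needs two openings.

*Proof of Theorem 1.* Fixing $\lambda$ and the server's randomness in an efficient scheme gives a non-private scheme. Hence $R^{*c}_{N,K}\ge R^*_{N,K}$.

For the other direction, take a scheme from Lemma 1 and put $\nu=\mu+\rho$. This scheme does not depend on $\lambda$. Let
$$F=\lambda\, mpL\, f .$$
Split each file into $\lambda$ chunks of $mpL$ blocks, each block having $f$ bits, and apply the non-private scheme to every block.

Data with $r$ bits for each block of a chunk is written as an $m\times rL$ matrix modulo $2^p$. The $j$-th bits of all the blocks fill the $j$-th group of $L$ columns. For chunk $b\in[\lambda]$, this gives matrices $\mathbf w_{i,b}$ for file $i$, $\mathbf z_{k,b}$ for cache $k$, and $\mathbf x_b$ for the broadcast.

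Let $\Pi_{k,\bar d}$ apply $\pi_{k,\bar d}$ to every block. Then
$$\Pi_{k,\bar d}\big([\mathbf z_{k,b}\mid\mathbf x_b]\big)=[\mathbf w_{d_k,b}\mid\boldsymbol\gamma_{k,b}]$$
for some matrix $\boldsymbol\gamma_{k,b}$ of leftover bits.

The server draws $\mathbf A$ and independent $\lambda$-bit seeds $\kappa_k$, $\sigma_{k,b}$, $\xi_b$, $\theta_{k,b}$ for $b\in[\lambda]$, and $\beta_{k,b}$ for $0\le b\le\lambda$. Define
$$\begin{aligned}
\mathbf Z_{k,b}&=\mathrm{Enc}_{p+2\delta}(2^\delta\mathbf z_{k,b};\sigma_{k,b}),&
\mathbf X_b&=\mathrm{Enc}_{p+2\delta}(2^\delta\mathbf x_b;\xi_b),\\
\mathbf B_{k,b}&=\mathrm{Enc}_{p+\delta}(\mathbf 0;\beta_{k,b}),&
\mathbf O_{k,b}&=[\mathbf w_{d_k,b}\mid\boldsymbol\gamma_{k,b}\oplus\mathrm{stream}(\theta_{k,b})].
\end{aligned}$$
Each blank $\mathbf B_{k,b}$ has $\nu L$ columns. The matrix $\mathbf V_{k,b}=[\mathbf Z_{k,b}\mid\mathbf X_b]$ is a carrier of $2^\delta[\mathbf z_{k,b}\mid\mathbf x_b]$ with precision $p+2\delta$.

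*Cache encoding:* User $k$ stores
$$Z_k=\big(\mathbf A,\ \kappa_k,\ \mathbf B_{k,0},\ (\mathbf Z_{k,b})_{b\in[\lambda]}\big).$$
None of this depends on the demands.

*Broadcast encoding:* For each $k$ and $b$, the server prepares two tokens.

- The *reading token* has carrier $\mathbf B_{k,b}$, public input $\mathbf V_{k,b}$, and secret input $(\bar d,\theta_{k,b},\sigma_{k,b},\xi_b)$. Its circuit regenerates $\mathbf A\mathbf S+\mathbf E$ from $\sigma_{k,b}$ and $\xi_b$, and subtracts it from $\mathbf V_{k,b}$. The top $p$ bits of the entries are then $[\mathbf z_{k,b}\mid\mathbf x_b]$. The circuit applies $\Pi_{k,\bar d}$, masks the leftover bits, and outputs $\mathbf O_{k,b}$.

- The *recycling token* has carrier $\mathbf V_{k,b}$, public input $\mathbf O_{k,b}$, and secret input $(\bar d,\theta_{k,b},\beta_{k,b+1})$. Its circuit removes the mask and applies $\Pi_{k,\bar d}^{-1}$. It generates $\mathbf B_{k,b+1}$ from its seed and outputs
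$$\mathbf B_{k,b+1}-2^\delta[\mathbf z_{k,b}\mid\mathbf x_b]\pmod{2^{p+\delta}}.$$

The two circuits are public and do not depend on the demands, since $\bar d$ is an input. Each makes one parallel layer of calls to $\Phi$. The remaining steps are a matrix product, additions and constant-size table look-ups, of total depth $O(\log^2\lambda)$. So the depth is at most $h$ for large $\lambda$, and Lemma 2 applies.

The broadcast $X$ consists of $(\mathbf X_b)_{b\in[\lambda]}$ and, for each $k$, the list of user $k$'s tokens XORed with the stream of $\kappa_k$.

*Decoding:* User $k$ decrypts its tokens. Suppose it holds $\mathbf B_{k,b}$, as it does for $b=0$. By Lemma 2(a), opening this blank with the reading token gives $\mathbf O_{k,b}$, which contains $\mathbf w_{d_k,b}$. Opening $\mathbf V_{k,b}$ with the recycling token then gives
$$2^\delta[\mathbf z_{k,b}\mid\mathbf x_b]+\mathbf B_{k,b+1}-2^\delta[\mathbf z_{k,b}\mid\mathbf x_b]=\mathbf B_{k,b+1}.$$
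By induction, the user recovers its whole file without error.

*Memory and rate:* The matrices $\mathbf Z_{k,b}$ of one user take $\lambda m\mu L(p+2\delta)=(1+2/\lambda)\mu F/f$ bits. Likewise, the $\mathbf X_b$ take $(1+2/\lambda)\rho F/f$ bits. The items $\mathbf A$, $\kappa_k$ and $\mathbf B_{k,0}$ take $O(F/\lambda)$ bits.

Each token has $\ell=O(\lambda)$, so its length is
$$O(\lambda m^2\bar Q^2+nL\bar Q)=O(mL\bar Q/\lambda)=O(F/\lambda^2).$$
There are $2K\lambda$ tokens. Therefore
$$|Z_k|/F=\mu/f+O(1/\lambda),\qquad |X|/F=\rho/f+O(1/\lambda).$$

*Proof of privacy:* Fix $k$, $\bar d$ and a sequence of libraries. For $k'\ne k$, the seed $\kappa_{k'}$ affects the view of user $k$ only through its stream. So we may replace the encrypted tokens of all other users by uniform strings. From now on we drop the index $k$.

Arrange the carriers in the order
$$\mathbf V^{(0)},\mathbf V^{(1)},\dots,\mathbf V^{(2\lambda)}\ =\ \mathbf B_0,\mathbf V_0,\mathbf B_1,\mathbf V_1,\dots,\mathbf V_{\lambda-1},\mathbf B_\lambda .$$
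For $j<2\lambda$, let $\tau^{(j)}$ be the token whose carrier is $\mathbf V^{(j)}$, and let $b=\lfloor j/2\rfloor$. The construction has two properties.

(i) The public input $u^{(j)}$ and the opened value $o^{(j)}$ are
$$(u^{(j)},o^{(j)})=\begin{cases}(\mathbf V^{(j+1)},\mathbf O_b),& j\text{ even},\\ (\mathbf O_b,\mathbf V^{(j+1)}),& j\text{ odd}.\end{cases}$$

(ii) The secret input of $\tau^{(j)}$ consists of $\bar d$, $\theta_b$, and the seed or seeds of $\mathbf V^{(j+1)}$.

For $0\le j\le2\lambda$, define an experiment $\mathcal H_j$ as follows.

1. Draw $\mathbf A$ and the seeds. Compute every $\mathbf O_b$ directly from $\bar w$, $\bar d$ and $\theta_b$.
2. Generate the carriers and tokens with index at least $j$ as in the scheme.
3. For $i=j-1,j-2,\dots,0$ in turn, draw $(\mathbf V^{(i)},\tau^{(i)})\leftarrow\mathrm{Fake}(u^{(i)},o^{(i)})$. By (i), its arguments are already available.
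4. Assemble the view from $\mathbf A$, $\kappa$, $\mathbf V^{(0)}$, the carriers of odd index, the tokens, and the uniform strings for the other users.

Then $\mathcal H_0$ is the view reached above. We show that $\mathcal H_j\approx\mathcal H_{j+1}$.

By (ii), the seeds of $\mathbf V^{(j)}$ can be secret inputs only of $\tau^{(j-1)}$. In $\mathcal H_j$ that token is faked, or does not exist if $j=0$. So these seeds are used only through their streams, which supply the pair $(\mathbf S,\mathbf E)$ for $\mathbf V^{(j)}$ and $\tau^{(j)}$. Since $\Phi$ is pseudorandom, we may make $\mathbf V^{(j)}$ a fresh carrier.

The matrices $\mathbf O_b$, all carriers and tokens of index above $j$, and both inputs of $\tau^{(j)}$ can be generated before this carrier. We include them in $\omega$. Lemma 2(b) then lets us replace $(\mathbf V^{(j)},\tau^{(j)})$ by $\mathrm{Fake}(u^{(j)},o^{(j)})$. Steps 3 and 4 are efficient post-processing, and the resulting experiment is $\mathcal H_{j+1}$.

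There are $2\lambda$ such steps, so $\mathcal H_0\approx\mathcal H_{2\lambda}$. In $\mathcal H_{2\lambda}$, the view is generated from $\mathbf A$, $\kappa$, the blank $\mathbf B_\lambda$ and the matrices $\mathbf O_b$. Each $\theta_b$ is now used only through its stream. We may therefore replace $\mathbf O_b$ by $[\mathbf w_{d_k,b}\mid\text{uniform}]$.

The final experiment uses nothing about $\bar w$ or $\bar d$ except $w_{d_k}$, so it is the required simulator. Demand vectors that agree at $k$ give the same simulated view, which proves privacy.

Finally, consider $X$ alone. All the encrypted tokens can be replaced by uniform strings. The $\mathbf X_b$ can then be made fresh, and they are indistinguishable from uniform by Lemma 2(c). ∎

Every exact result on the non-private problem now carries over. For example, under Assumption 1, [1] and [11] give
$$R^{*c}_{2,2}(M)=\max\Big\{2-2M,\ \tfrac32-M,\ 1-\tfrac M2\Big\},$$
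$$R^{*c}_{N,2}(M)=\max\Big\{2-\tfrac{3M}N,\ 1-\tfrac MN\Big\}\qquad(N\ge3).$$

**Corollary 1.** *Under Assumption 1, for all $N,K\ge2$ and $M_0=N(K-1)/K$,*
$$R^{*c}_{N,K}(M_0)=\frac1K<R^{*p}_{N,K}(M_0).$$

*Proof.* The equality follows from Theorem 1 and [1]. For the inequality there are three cases.

For $K=2$, perfect privacy requires $3M+(N+1)R\ge2N+1$ [5, Theorem 6]. The pair $(M_0,1/K)$ falls short of this by $1/2$.

For $N=2$, it requires $(K+1)(K+2)M+2K(K+1)R\ge2K(K+3)$ [6, Theorem 2]. The pair falls short of this by $4/K$.

For $N,K\ge3$, the perfectly private rate exceeds $1-M/N$ whenever
$$M<\frac{N[1+(K-1)(N-1)]}{1+K(N-1)}$$
[8, Theorems 2 and 3]. This threshold is larger than $M_0$. ∎

The proof of Theorem 1 does not cover coalitions, because every user opens the same carriers $\mathbf X_b$. We give two ways around this. The second uses the following standard primitives, all secure against polynomial-size circuits.

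- An *indistinguishability obfuscator* (iO) maps a circuit in polynomial time to an equivalent circuit. Obfuscations of equivalent circuits of equal size are computationally indistinguishable. A construction is given in [21].
- A *somewhere statistically binding* (SSB) *hash* [19] hashes $t\le2^\lambda$ symbols to a digest, and gives each position a verifiable opening. Keys, digests and openings have size polynomial in $\lambda$, independently of $t$. A key is generated for a position $j$, and keys for different positions are computationally indistinguishable. Under a key for $j$, no digest has valid openings to two different symbols at position $j$.
- A *puncturable pseudorandom function* has, for each input $j$, a punctured key that evaluates it at every other input. The value at $j$ remains pseudorandom given this key. Such functions exist if one-way functions do; see [20].

**Theorem 2.** *Let $(M,R)$ be achievable without privacy.*

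*(a) Under Assumption 1, the pair $(M+\min\{1,R\},R)$ is achievable with privacy against every $\mathcal S\subseteq[K]$.*

*(b) If iO, SSB hashing and one-way functions exist, then $(M,R)$ is achievable with privacy against every $\mathcal S\subseteq[K]$. This remains true for polynomially many deliveries with the same caches, for any two fixed demand sequences that agree on $\mathcal S$.*

*Proof.* In each construction below, we begin the privacy proof by replacing the encrypted messages for users outside $\mathcal S$ with uniform strings.

(a) To achieve $(M+1,R)$, modify the scheme of Theorem 1 as follows. For every chunk, each user caches a separate blank with $fL$ columns and precision $p+\delta$. These blanks take $(1+1/\lambda)F$ bits in total. The reading circuit outputs only $\mathbf w_{d_k,b}$, and there are no recycling tokens.

The seeds of the blanks are now secret inputs of no token. So Lemma 2(b) lets us fake the coalition's blanks and tokens one at a time. After that, $\sigma_{k,b}$ and $\xi_b$ are used only through their streams, and Lemma 2(c) makes $\mathbf Z_{k,b}$ and $\mathbf X_b$ uniform. The resulting view depends only on $(w_{d_k})_{k\in\mathcal S}$.

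To achieve $(M+R,R)$, start again from the scheme of Theorem 1. Let user $k$ also cache an independently seeded blank $\mathbf B'_{k,b}$ with the shape and precision of $\mathbf X_b$, for every $b$. This takes $(1+2/\lambda)\rho F/f$ bits. The recycling token now has carrier $[\mathbf Z_{k,b}\mid\mathbf B'_{k,b}]$, and its circuit outputs $\mathbf B_{k,b+1}-2^\delta[\mathbf z_{k,b}\mid\mathbf 0]$. The reading token is unchanged, and decoding works as before.

No two users now open a common carrier. We apply the experiments $\mathcal H_j$ to each member of $\mathcal S$ in turn, placing the $\mathbf X_b$, their seeds and the other members' data in $\omega$. Once all tokens are faked, we replace the masked leftover bits and the $\mathbf X_b$ by uniform matrices. Again the view depends only on $(w_{d_k})_{k\in\mathcal S}$.

(b) Apply a non-private scheme to $t$ blocks, which gives cache symbols $z_{k,i}$ and broadcast symbols $x_i$ for $i\in[t]$. User $k$ stores $(z_{k,i})_i$ and a secret key.

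At delivery, the server draws a puncturable pseudorandom function $\Psi$ with $\rho$-bit outputs, and an SSB key. It sets $\tilde x_i=x_i\oplus\Psi(i)$ and computes the digest $y_k$ of $((z_{k,i},\tilde x_i))_{i\in[t]}$.

The program $\mathcal P_k$ takes an index $i\in[t]$, a symbol $(z,\tilde x)$ and an opening. If the opening verifies against $y_k$, it returns $g_k(\bar d,z,\tilde x\oplus\Psi(i))$. Otherwise it returns $\bot$.

The server broadcasts $(\tilde x_i)_i$, the SSB key, and an obfuscation of each $\mathcal P_k$ encrypted with a fresh pseudorandom pad derived from user $k$'s key. User $k$ computes the openings itself and decodes every block. All programs, including those below, are padded to a common size that is polynomial in $\lambda$ and independent of $t$. A large enough polynomial $t$ therefore makes the relative overhead $O(1/\lambda)$.

Let $\bar d$ and $\bar d'$ agree on $\mathcal S$. In experiment $j$, both the broadcast and the programs use $\bar d'$ on blocks $i<j$ and $\bar d$ on the others. By iO, experiments $0$ and $t$ are indistinguishable from the two real views. Starting from experiment $j$ or $j+1$, make three changes.

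1. Generate the SSB key for position $j$.
2. In each $\mathcal P_k$ with $k\in\mathcal S$, puncture $\Psi$ at $j$, and answer every verified input with index $j$ by block $j$ of $w_{d_k}$. Only the true symbol can verify at $j$. So the program computes the same function, and iO applies.
3. Replace $\Psi(j)$ by a uniform string, which makes $\tilde x_j$ uniform.

Both starting points lead to the same distribution, because $d_k=d'_k$ on $\mathcal S$. Hence consecutive experiments are indistinguishable. Different deliveries use independent functions $\Psi$ and SSB keys, so the argument applies to them one at a time. ∎

We now show that encrypted multicasts, even ideal ones, do not suffice for Theorem 1.

**Definition 3.** In a *scheme with free keys*, the files $W_0,\dots,W_{N-1}$ are independent and uniform on $\{0,1\}^F$. The server has independent randomness $P$ on a finite alphabet of any size. The caches $Z_k$ and the broadcasts $X_{\bar d}$ are functions of the files and $P$, with at most $2^{MF}$ and $2^{RF}$ values respectively.

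At delivery, user $k$ also receives privately a string $T_{k,\bar d}$ that is a function of $(P,\bar d)$. Its length is unlimited and is not counted. The user decodes without error from $d_k$ and its view $(Z_k,X_{\bar d},T_{k,\bar d})$. The scheme is *$\eta$-private* if changing the other users' demands changes the distribution of this view by at most $\eta$ in total variation.

The strings $T_{k,\bar d}$ can hold one-time pads shared by any subsets of users. They can also hold any decoding instructions that do not depend on the file contents.

**Theorem 3.** *For $N\ge2$ and $K=2$, every $\eta$-private scheme with free keys satisfies*
$$3M+(N+1)R\ \ge\ 2N+1-\eta M-1/F .$$

The proof follows the pattern of [2] and [5]. Those arguments charge the keys to the cache, and simply conditioning on $P$ would destroy the privacy constraint. We use privacy only once, on a quantity for which removing the conditioning on $P$ goes in the required direction.

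*Proof.* Write $\mathsf H(\cdot)=H(\cdot\mid P)/F$ and $\zeta=\eta M+1/F$. Let $X_{ij}$ and $T_{ij}$ be the broadcast and the free string of user 0 for the demand $(i,j)$. Fix $i\in[N]$, and put
$$v=\mathsf H(Z_1)\le M,\qquad a_i=\mathsf H(Z_1\mid W_i),\qquad b_i=\mathsf H(Z_0,Z_1\mid W_i).$$
We bound $\mathsf H(Z_0\mid X_{ii},W_i)$ from both sides.

For $j\neq i$, decodability under the demand $(j,i)$ gives
$$v+R\ge\mathsf H(Z_1,X_{ji})=1+a_i+\mathsf H(X_{ji}\mid Z_1,W_i)\ge1+a_i+\mathsf H(W_j\mid Z_0,Z_1,W_i).$$
The last terms sum over $j\ne i$ to at least $N-1-b_i$. Hence $b_i\ge(N-1)(2+a_i-v-R)$. Since user 1 decodes $W_i$ under the demand $(i,i)$,
$$\begin{aligned}\mathsf H(Z_0\mid X_{ii},W_i)&\ge\mathsf H(Z_0,Z_1,X_{ii},W_i)-\mathsf H(Z_1,X_{ii})\\&\ge1+b_i-v-R\\&\ge 2N-1+(N-1)a_i-N(v+R).\end{aligned}\tag{4}$$

For the upper bound we need a continuity estimate. Suppose $(U,V)$ and $(U',V')$ are within total variation distance $\eta$, and $U$ takes at most $2^{MF}$ values. Then
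$$H(U\mid V)\le H(U'\mid V')+\zeta F .$$
To see this, couple the pairs so that they differ with probability at most $\eta$, and condition on the indicator that they differ. The indicator costs at most one bit. The event that they differ contributes at most $\eta MF$, and its complement contributes at most $H(U'\mid V')$.

Under the demands $(i,i)$ and $(i,j)$, the file $W_i$ is the same function of user 0's view. Privacy and the estimate give
$$\begin{aligned}H(Z_0\mid X_{ii},W_i,P)&\le H(Z_0\mid X_{ii},W_i,T_{ii})\\&\le H(Z_0\mid X_{ij},W_i,T_{ij})+\zeta F\\&=H(Z_0,X_{ij}\mid T_{ij})-H(X_{ij},W_i\mid T_{ij})+\zeta F\\&\le(M+R+\zeta)F-H(X_{ij},W_i\mid P).\end{aligned}$$
Decodability at user 1 gives $\mathsf H(X_{ij},W_i)\ge1+\mathsf H(W_j\mid Z_1,W_i)$. The average of the right side over $j\ne i$ is at least $2-a_i/(N-1)$. Therefore
$$\mathsf H(Z_0\mid X_{ii},W_i)\le M+R+\zeta-2+\frac{a_i}{N-1}.\tag{5}$$

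Combining (4) and (5),
$$M+Nv+(N+1)R+\zeta\ \ge\ 2N+1+\frac{N(N-2)}{N-1}\,a_i .$$
The files are independent given $P$, so $\sum_i I(Z_1;W_i\mid P)\le H(Z_1\mid P)$. Equivalently, $\sum_i a_i\ge(N-1)v$. Averaging over $i$ now gives $M+2v+(N+1)R+\zeta\ge2N+1$, and $v\le M$ completes the proof. ∎

The other inequalities that define $R^{*p}_{N,2}$ in [5, Theorem 6] hold without privacy. They also hold with free keys, as one sees by fixing $P$. So, as $\eta\to0$ and $F\to\infty$, the two-user trade-off with free keys is exactly $R^{*p}_{N,2}$. At $M=N/2$ it equals $(N+2)/(2N+2)$, whereas Theorem 1 achieves $1/2$.

**Corollary 2.** *Let $K=2$ and $N\ge2$. If some pair with $3M+(N+1)R<2N+1$ is achievable with computational privacy, then one-way functions exist.*

*Proof.* Take a scheme whose normalized lengths violate the bound by a constant for all large $\lambda$, and run it on a uniform library. For $i\neq j$, the views of user 0 under $(i,i)$ and $(i,j)$ can be sampled efficiently. They are computationally indistinguishable, by Definition 1 and averaging over the library.

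By Theorem 3 with empty free strings, for every large $\lambda$ some such pair of views has total variation distance at least a fixed positive constant. Concatenate independent samples over all pairs $(i,j)$. This gives two efficiently samplable sequences of distributions that are computationally indistinguishable but statistically far apart. By Goldreich's theorem [22], the existence of such a pair implies pseudorandom generators, and hence one-way functions. ∎

## IV. Conclusion

Under LWE with subexponential modulus-to-noise ratio, computational demand privacy for one delivery to non-colluding users costs neither memory nor rate, for any number of files and users. Any future improvement in non-private coded caching therefore carries over to this setting. For two users, this cannot be obtained from free keys alone, and it cannot hold unless one-way functions exist.

The results are asymptotic. The file length is a large polynomial in the security parameter, with constants that depend on the underlying scheme. We do not know whether LWE alone gives privacy against coalitions with no extra memory, or whether one-way functions alone suffice to go below $3M+3R=5$. The perfectly private trade-off for general $N$ and $K$ also remains open.

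## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] S. Kamath, J. Ravi, and B. K. Dey, "Demand-private coded caching and the exact trade-off for N=K=2," arXiv:1911.06995, 2019.

[3] K. Wan and G. Caire, "On coded caching with private demands," *IEEE Trans. Inf. Theory*, 2021; arXiv:1908.10821.

[4] S. Kamath, "Demand private coded caching," arXiv preprint, 2019.

[5] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, "Fundamental limits of demand-private coded caching," *IEEE Trans. Inf. Theory*, 2022; arXiv:2101.07127.

[6] Q. Lu, N. Liu, and W. Kang, "Demand private coded caching: The two-file case," arXiv:2404.06884, 2024.

[7] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242, 2025.

[8] Y. Xu, D. Cao, X. Chen, and Y. Xu, "Demand-private coded caching in the large-cache regime," arXiv:2612.34606, 2026.

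[9] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642, 2020.

[10] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[11] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, 2018.

[12] A. Sengupta, R. Tandon, and T. C. Clancy, "Fundamental limits of caching with secure delivery," *IEEE Trans. Inf. Forensics Security*, 2015.

[13] V. Ravindrakumar, P. Panda, N. Karamchandani, and V. M. Prabhakaran, "Private coded caching," *IEEE Trans. Inf. Forensics Security*, 2018.

[14] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[15] C. Gentry, A. Sahai, and B. Waters, "Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based," in *CRYPTO*, 2013.

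[16] Z. Brakerski, N. Döttling, S. Garg, and G. Malavolta, "Candidate iO from homomorphic encryption schemes," in *EUROCRYPT*, 2020.

[17] H. Wee and D. Wichs, "Candidate obfuscation via oblivious LWE sampling," in *EUROCRYPT*, 2021.

[18] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Develop.*, 1973.

[19] P. Hubáček and D. Wichs, "On the communication complexity of secure function evaluation with long output," in *ITCS*, 2015.

[20] A. Sahai and B. Waters, "How to use indistinguishability obfuscation: Deniable encryption, and more," in *STOC*, 2014.

[21] A. Jain, H. Lin, and A. Sahai, "Indistinguishability obfuscation from well-founded assumptions," in *STOC*, 2021.

[22] O. Goldreich, "A note on computational indistinguishability," *Inf. Process. Lett.*, 1990.

[23] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

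[24] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, 1986.
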